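# Input correlation determines how many orders of interaction are needed to model neurons with common input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models of fixed order cannot describe large homogeneous populations of neurons with common Gaussian input. Here, we determine how fast the order must grow with the number of neurons $n$. We consider the homogeneous Dichotomized Gaussian with fixed input correlation $0<\lambda<1$ and fixed firing probability at most $1/2$. We prove that the moment-matched model of order $q=n^\alpha$ passes through three thresholds as $n\to\infty$. Its total variation distance from the population drops from one to zero at $\alpha=\lambda/(2+\lambda)$. Its excess entropy drops from infinity to zero at $\alpha=\lambda/2$. Its probability of silence becomes correct at $\alpha=1/2$. For $1\ll q\ll\sqrt n$, we find the excess entropy and the logarithmic error in the probability of silence with exact leading constants.

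---

The complexity of neural population activity is often measured by fitting maximum entropy (MaxEnt) models of increasing order and recording what each leaves unexplained [1]. Pairwise models can do well on small groups of neurons [2], but this success need not extend to large ones [3]. Amari et al. [4] showed that threshold neurons with common Gaussian input have a widespread spike count distribution, which homogeneous models of bounded order cannot produce in the limit of many neurons. Macke, Opper and Bethge [5] compared this population, the *Dichotomized Gaussian* (DG), with its pairwise approximation. They found an extensive entropy gap and different scalings of sparsity and specific heat, and concluded that every order is required. Later studies treated small circuits [6], the specific heat [7], and explicit models with interactions of all orders [8]. To our knowledge, it has not been asked how many orders a population of a *given size* needs. The results above allow anything from very slow to linear growth.

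Here, we show that the answer is a power of the population size, with an exponent that depends on the quantity to be predicted. For the homogeneous DG with input correlation $\lambda$ and firing probability at most $1/2$, the MaxEnt model of order $q=\lfloor n^\alpha\rfloor$, $0<\alpha\le1$, has the following limits.

| Quantity | Threshold for $\alpha$ | Limit below | Limit above |
|---|---|---|---|
| Total variation distance from the DG | $\lambda/(2+\lambda)$ | $1$ | $0$ |
| Excess entropy of the whole population | $\lambda/2$ | $\infty$ | $0$ |
| Predicted over true probability of silence | $1/2$ | $0$ | $1$ |

All three thresholds arise because a polynomial of degree $q$ cannot follow the singularity of $r\log r$ below $r\approx q^{-2}$. The same obstruction governs minimax entropy estimation [9]. In our setting, its cost is set by how often the common input drives the population rate this close to zero or one.

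***The homogeneous DG is a mixture of independent populations.*** Neuron $i$ spikes ($X_i=1$) if $\gamma+\sqrt\lambda Z+\sqrt{1-\lambda}Z_i>0$, where $Z,Z_1,\dots,Z_n$ are independent standard Gaussians. Throughout, $0<\lambda<1$ and $\gamma\le0$ are fixed, so the firing probability is $\mu=\Phi(\gamma)\le1/2$. Given $Z$, the neurons spike independently with a common probability $R$. Put $a=(1-\lambda)/\lambda$, $b=-\gamma/\sqrt\lambda$ and $z=\Phi^{-1}(r)$. The distribution function and density of $R$ are
$$\Pr(R\le r)=\Phi(\sqrt a\,z+b),\qquad f(r)=\sqrt a\,e^{z^2/2-(\sqrt a z+b)^2/2}.\tag{1}$$

Let $P$ be the law of $X$. Let $Q$ be the distribution of largest entropy that has the same marginals as $P$ on all sets of $q\le n$ neurons. We write $S_{DG}$ and $S_q$ for their entropies, and $P_k,Q_k$ for the probabilities that the count $K=\sum_iX_i$ equals $k$. The excess entropy $\Delta=S_q-S_{DG}$ is nonincreasing in $q$. For $q=2$ it is the quantity $\Delta_{hoc}$ of [5].

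Logarithms are natural, and $\eta(r)=-r\log r-(1-r)\log(1-r)$. Positive constants $c,C$ never depend on $n$ or $q$, and $\asymp$ means equality up to such constants.

As $P$ has full support, $Q$ minimizes $D_{KL}(P\|\cdot)$ among models with interactions of order at most $q$, and the minimum is $\Delta$ [10]. By symmetry, $-\log Q(x)$ is a polynomial of degree at most $q$ in the count. For the DG, the corresponding function is $\ell(k)=\log\binom nk-\log P_k$. Absorbing the normalization into the constant term of the polynomial gives
$$\Delta=\min_{\deg p\le q}E_P\,\psi\big(p(K)-\ell(K)\big),\qquad \psi(t)=t-1+e^{-t}\ge0.\tag{2}$$
At the minimum, $p(k)-\ell(k)=\log(P_k/Q_k)$. Our results will involve
$$N=n/q^2,\qquad M_0=\Pr(R\le q^{-2}),\qquad M_1=\Pr(1-R\le q^{-2}),\qquad M=M_0+M_1 .$$

***Log-probabilities are smooth except near silence and full synchrony.*** By (1), $(\log f)^{(j)}$ is a polynomial of degree at most $j$ in $z$, divided by $\Phi'(z)^j$. Since $\Phi'(z)\asymp(1+|z|)r(1-r)$,
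$$|f^{(j)}(r)|\le C_j\,f(r)\,[r(1-r)]^{-j}.\tag{3}$$
Also, $rf'/f\to a-1$ as $r\to0$, and likewise for $f(1-r)$. Thus $f$ is regularly varying with index $a-1$ at both ends. Potter's bounds [11] give, for every $\epsilon>0$,
$$\frac{f(r')}{f(r)}\le C\,\Pi\Big(\frac{r'}r\Big)\Pi\Big(\frac{1-r'}{1-r}\Big),\qquad \Pi(t)=t^{a-1}\max(t^\epsilon,t^{-\epsilon}).\tag{4}$$
In particular, $M=q^{-2a+o(1)}$. From $f(1-r)/f(r)=e^{2\sqrt a\,bz}$, we get $M_1=M_0$ if $\mu=1/2$ and $M_1=o(M_0)$ otherwise.

We now transfer these properties to the counts. Put $k_*=1+\min(k,n-k)$ and $r_k=(k+1)/(n+2)$. Then $(n+1)P_k=Ef(Y)$, where $Y\sim\mathrm{Beta}(k+1,n-k+1)$. The ratios $Y/r_k$ and $(1-Y)/(1-r_k)$ have uniformly bounded joint moments for any fixed exponents above $-1$. They tend to one in probability as $k_*\to\infty$. By (4), $f(Y)/f(r_k)$ is therefore uniformly integrable and tight in $(0,\infty)$. Hence
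$$nP_k\asymp f(r_k),\qquad nP_k/f(r_k)\to1\ \text{ as }k_*\to\infty.\tag{5}$$

Let $\nabla$ be the forward difference. For $k\le n-j$, integrating by parts $j$ times gives
$$\nabla^jP_k=\frac{n!}{(n+j)!}\binom{n+j}{k+j}\int_0^1f^{(j)}(r)\,r^{k+j}(1-r)^{n-k}\,dr .$$
Using (3), and (5) for $n-j$ neurons, we find $|\nabla^jP_k|\le C_jk_*^{-j}P_k$. It follows that $|\nabla^j\log P_k|\le C_jk_*^{-j}$. For bounded $k_*$, this holds because $P_{k+1}\asymp P_k$. For large $k_*$, apply the chain rule to the logarithm of the polynomial that interpolates $P_{k+i}/P_k$, $0\le i\le j$.

Fix an integer $s\ge2a+4$. We extend $\log P_k$ to real $k\in[0,n]$ by gluing local interpolating polynomials of degree $s$ with a smooth partition of unity of unit spacing. This operation is linear and local, and it reproduces polynomials of degree $s$. So for $j\le s$, the $j$th derivative is bounded by a constant times the nearby $j$th differences. We extend $\binom nk$ by the gamma function, and put $\omega(k)=\ell(k)-n\eta(k/n)$. Stirling's expansion then yields
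$$\begin{aligned}
&|\ell'|\le C\log(2n/k_*), &&|\ell^{(j)}|\le Ck_*^{1-j} &&(2\le j\le s),\\
&|\omega|\le C\log n, &&|\omega^{(j)}|\le Ck_*^{-j} &&(1\le j\le s,\ \ 1\le k\le n-1).
\end{aligned}\tag{6}$$

***A model of order $q$ resolves spike counts down to $n/q^2$.*** We substitute $r=k/n=\sin^2\theta$. Polynomials of degree at most $q$ become exactly the even, $\pi$-periodic functions of $\theta$ with spectrum in $[-2q,2q]$. Let $d=d(\theta)$ be the distance from $\theta$ to $\frac\pi2\mathbb Z$, let $\Theta=\arcsin\sqrt{K/n}$, and put $L=2a+1$.

The angle corresponding to $R$ has density $f(\sin^2\theta)\sin2\theta$, which is regularly varying with index $2a-1>-1$ at both ends. An interval $J\subset[0,\pi/2]$ of length $c/q$ contains at least of order $N$ possible values of $\Theta$. Summing (5) and using (4), we obtain for $q,N\to\infty$
$$\begin{aligned}
\Pr(q\Theta\le x)&\sim M_0\,x^{2a}&&(x>0\text{ fixed}),\\
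\Pr(q\Theta\le x)&\le C_\epsilon M_0\,x^{2a+\epsilon}&&(x\ge1),\\
\Pr(\Theta\in J)&\ge c'M_0\,(1+q\theta)^{-L}&&(\theta\in J).
\end{aligned}\tag{7}$$
These estimates also hold with $R$ in place of $K/n$, and at the opposite end with $M_1$ in place of $M_0$.

Fix a real, even Schwartz function $\chi$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Let $\chi_q(\theta)=q\chi(q\theta)$.

**Lemma 1.** *Let $q,N\to\infty$. For every polynomial $u$ of degree at most $q$ and every $B\ge0$,*
$$|u(\theta)|\le C(1+q|\theta|)^L\Big[B+E_P\big(|u(\Theta)|-B\big)_+/M_0\Big].$$
*The same holds with $R$ in place of $K/n$, and at the opposite end with $M_1$.*

*Proof.* Let $w(\theta)=(1+q|\theta|)^L$. The maximum $H$ of $|u|/w$ is attained at some $\theta^*\in[0,\pi/2]$. Since $u=u*\chi_{2q}$, we have $|u'|\le CqHw$. So $|u|\ge Hw(\theta^*)/2$ on an interval $J\ni\theta^*$ of length $c/q$. The last line of (7) now bounds $H$ as claimed. ∎

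**Lemma 2.** *If $q,N\to\infty$, there are polynomials $p_\ell,p_\omega$ of degree at most $q$ with*
$$|p_\ell-\ell|\le CN(1+qd)^{-L},\qquad |p_\omega-\omega|\le C(\log n)(1+qd)^{-L}.\tag{8}$$
*If $N\le1$, there is such a polynomial with*
$$|p_\ell-\ell|\le C_sN^{s/2}k_*^{1-s/2}.\tag{9}$$

*Proof.* For even, $\pi$-periodic $h$, the convolution $h*\chi_q$ is a polynomial of degree at most $q$. All moments of $\chi$ of positive order vanish. Taylor's formula therefore gives
$$(h*\chi_q-h)(\theta)=q^{-s}\int h^{(s)}(\theta-t/q)\,\Xi(t)\,dt,\tag{10}$$
where $\Xi$ is a fixed bounded, rapidly decreasing function. With $\bar d=d+n^{-1/2}$, we have $k_*\asymp n\bar d^2$ and $|\partial_\theta^jk|\le Cn\bar d^{2-j}$. The chain rule and (6) give $|\partial_\theta^s\ell|\le Cn\bar d^{2-s}$. Inserting this in (10) proves (9).

For (8), let $\ell_0$ be the tangent to $\ell$ at $k=N$. By (6), $|\ell-\ell_0|\le CN$ on $[0,2N]$. Replace $\ell$ by $\ell_0$ on $[0,N]$, blending smoothly on $[N,2N]$, and do the same at the other end. The modified function satisfies $|\partial_\theta^s\ell|\le Cn(d+1/q)^{2-s}$, so (10) bounds its approximation error by $CN(1+qd)^{2-s}$. The part removed is $O(N)$ and is supported where $qd\le C$. Both it and its convolution with $\chi_q$ therefore obey (8).

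For $\omega$, use the constant $\omega(N)$ instead of the tangent. The modified function has $s$th derivative $O((d+1/q)^{-s})$ in $\theta$, and the part removed is $O(\log n)$. ∎

We will also need a positive polynomial that dominates these errors. Fix $\beta$ with $\max(1,2a)<\beta<L$, and let $W=(1+|x|)^{-\beta}*\chi_{1/2}^2$. Then $W\asymp(1+|x|)^{-\beta}$, and its spectrum lies in $[-2,2]$. Its periodization is a polynomial of degree at most $q$, and by (7)
$$W_q(\theta):=\sum_{j\in\mathbb Z}W\big(q(\theta-j\pi/2)\big)\asymp(1+qd)^{-\beta},\qquad E_QW_q=E_PW_q\le CM .\tag{11}$$

***Near silence, the best fit is given by Bessel functions.*** The loss $\psi$ in (2) penalizes large positive errors linearly and large negative errors exponentially. In the variable $x=q\theta$, this leads to a problem of one-sided approximation by entire functions. Weighted problems of this type were solved for other target functions by Holt and Vaaler and by Carneiro and Littmann [12], whose method of interpolating at Bessel zeros we follow.

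Let $\mathcal E$ be the space of real, even entire functions of exponential type at most 2 with polynomial growth on $\mathbb R$. Equivalently, they are the real, even functions of polynomial growth with spectrum in $[-2,2]$. Writing $\mathsf J,\mathsf I,\mathsf K$ for the Bessel functions, define
$$A(y)=\Gamma(a)\Big(\frac2{\sqrt y}\Big)^{a-1}\mathsf J_{a-1}(\sqrt y),\qquad U(x)=A(x^2)^2\int_0^\infty\frac{t\,dt}{A(-t)^2(x^2+t)},$$
$$C_\lambda=4a\int_0^\infty t^{2a+1}\frac{\mathsf K_{a-1}(t)}{\mathsf I_{a-1}(t)}\,dt,\qquad B_\lambda=U(0)=\int_0^\infty\frac{dt}{A(-t)^2}.$$
The asymptotics of $\mathsf J$ show that $0\le U\le C(1+|x|)^{-L}$. Put $\mathcal I(V)=\int_0^\infty V(x)\,2a\,x^{2a-1}dx$.

**Lemma 3.** *Among functions $V\ge0$ with $V-x^2\log x^2\in\mathcal E$, the unique minimizer of $\mathcal I$ is $U$, and $\mathcal I(U)=C_\lambda$.*

*Proof.* We start from
$$y\log y-y+1=\int_0^\infty\frac{(1-y)^2\,t\,dt}{(1+t)^2(y+t)} .$$
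For any function $F$ for which the left side below converges, this implies
$$F(y)\int_0^\infty\!\frac{t\,dt}{F(-t)(y+t)}=y\log y-y+1+\int_0^\infty\!\Big[\frac{F(y)/F(-t)-1}{y+t}+\frac{2+t-y}{(1+t)^2}\Big]t\,dt .\tag{12}$$
Take $F=A^2$. The last integrand is entire in $y$. The Taylor coefficients of $F$ alternate in sign, which gives $|F(y)-F(-t)|\le C|y+t|F(-\max(|y|,t))$. Splitting the last integral at $t=2|y|+2$ bounds it by $C(1+|y|)^3F(-|y|)$. Hence $U-x^2\log x^2\in\mathcal E$. The value $\mathcal I(U)=C_\lambda$ follows from the identity [13]
$$\int_0^\infty \frac{x\,\mathsf J_{a-1}(x)^2}{x^2+t^2}\,dx=\mathsf I_{a-1}(t)\,\mathsf K_{a-1}(t).$$

Let $x_1,x_2,\dots$ be the positive zeros of $\mathsf J_{a-1}$. We use the quadrature formula of Frappier–Olivier and Grozev–Rahman [14]. For $a>0$, it provides weights $w_j>0$ such that $\mathcal I(D)=\sum_jw_jD(x_j)$ for every even entire $D$ of type at most 2 with $\mathcal I(|D|)<\infty$. If $\mathcal I(V)<\infty$, we may take $D=V-U$. As $U(x_j)=0$, this gives
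$$\mathcal I(V)-\mathcal I(U)=\sum_jw_jV(x_j)\ge0 .$$

In case of equality, $V$ has double zeros at all $\pm x_j$, so $D(x)/A(x^2)^2$ is entire. We have $|D(x)|\le C(1+|x|)^Ce^{2|\mathrm{Im}\,x|}$. On large circles passing midway between the zeros, $|A(x^2)|\ge c|x|^{1/2-a}e^{|\mathrm{Im}\,x|}$. The quotient is therefore a polynomial. Since $x\mathsf J_{a-1}(x)^2$ is not integrable, $\mathcal I(|D|)<\infty$ forces this polynomial to vanish. ∎

***The entropy requires interactions of order $n^{\lambda/2}$.*** We can now evaluate (2).

**Theorem 1.** *If $q\to\infty$ and $q/\sqrt n\to0$, then*
$$S_q-S_{DG}\sim C_\lambda\,\frac n{q^2}\,\Pr\big(\min(R,1-R)\le q^{-2}\big)=n\,q^{-2/\lambda+o(1)}.\tag{13}$$
*Moreover, $N^{-1}\log(P_k/Q_k)-U(\sqrt{k/N})\to0$, uniformly for $k/N$ in any bounded set.*

*Proof.* It suffices to prove the claims along a subsequence of any given sequence.

*Compactness.* Suppose that $g=p-\ell$, with $\deg p\le q$, satisfies $|g(x/q)|\le CN(1+|x|)^L$ on $\mathbb R$. We claim that a subsequence of $g(x/q)/N$ converges locally uniformly to a function in $x^2\log x^2+\mathcal E$.

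By (6), $N\ell''(Ny)\to-1/y$ and $|\ell''|\le C/k_*$. Let $\ell_0$ again be the tangent at $k=N$. Integrating twice shows that, at $\theta=x/q$,
$$(\ell-\ell_0)/N\to-x^2\log x^2+x^2-1$$
locally uniformly, with a global bound $C(1+|x|)^4$. So the functions $(p-\ell_0)/N$ obey a common polynomial bound in $x$ and have spectrum in $[-2,2]$. They equal their convolutions with $\chi_2$, and are thus locally equicontinuous. Their limit points lie in $\mathcal E$, which proves the claim. The same argument applies around $\theta=\pi/2$.

*Upper bound.* Apply the claim to $g_0=p_\ell-\ell$ from (8). We obtain limits $V_0$ and $V_1$ at the two ends. The differences $D_i=U-V_i$ lie in $\mathcal E$ and are $O((1+|x|)^{-L})$. For $\epsilon>0$, the function
$$g_\epsilon(\theta)=g_0(\theta)+N\sum_{j\in\mathbb Z}D_{j\bmod2}\big(q(\theta-j\pi/2)\big)+\epsilon NW_q(\theta)$$
is again of the form $p-\ell$ with $\deg p\le q$. At both ends, $g_\epsilon/N\to U+\epsilon W>0$ locally uniformly in $x$. Since $\beta<L$, the last term dominates the others when $qd$ exceeds a constant depending on $\epsilon$. Hence, eventually, $0\le g_\epsilon\le CN(1+qd)^{-\beta}$ everywhere. As $\psi(t)\le t$ for $t\ge0$, (2) and (7) give
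$$\limsup\frac{\Delta}{NM}\le\mathcal I(U)+\epsilon\,\mathcal I(W).$$
Letting $\epsilon\to0$, we get $\limsup\Delta/(NM)\le C_\lambda$.

*Lower bound.* Let $g=p-\ell$ be the minimizer in (2). Apply Lemma 1 to $u=g-g_0$ with $B=1+\max|g_0|=O(N)$. Since $\psi(t)\ge(|t|-1)_+$,
$$E_P(|u|-B)_+\le\Delta\le CNM_0 .$$
Thus $|g(x/q)|\le CN(1+|x|)^L$. Along a subsequence, $g(x/q)/N\to V\in x^2\log x^2+\mathcal E$.

If $V$ were negative on an interval, (7) would give $\Delta\ge cM_0e^{cN}$, contradicting the upper bound. So $V\ge0$. By (7) and Fatou's lemma, the counts $k<n/2$ contribute to $\Delta/(NM_0)$ a lower limit of at least $\mathcal I(V)$. If $\mu<1/2$, then $M_0\sim M$. If $\mu=1/2$, then $M=2M_0$, and by symmetry the counts $k>n/2$ contribute equally. In both cases,
$$\mathcal I(V)\le\liminf\frac\Delta{NM}\le C_\lambda .$$
Lemma 3 forces $V=U$, which proves both claims. The exponent in (13) is $2+2a=2/\lambda$. ∎

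By monotonicity in $q$, the excess entropy diverges for $q\le n^{\lambda/2-\epsilon}$ and vanishes for $q\ge n^{\lambda/2+\epsilon}$. Since $Q$ minimizes $D_{KL}(P\|\cdot)$, no other model of the same order has a smaller divergence. The constant is sometimes elementary: $C_{2/3}=3\pi\zeta(3)/8$ and $C_{2/5}=9\pi\zeta(5)/2$.

***Sparsity requires interactions of order $\sqrt n$.*** As in [5], we measure sparsity by the probability of silence. For the DG, (5) gives $P_0=n^{-a+o(1)}$.

**Theorem 2.**

*(i) If $q\to\infty$ and $q/\sqrt n\to0$, then $Q_0/P_0=\exp[-(B_\lambda+o(1))\,n/q^2]$.*

*(ii) If $q/\sqrt n\to\infty$, then $Q_0/P_0\to1$.*

*(iii) If $q\ge n^{1/2+\epsilon}$ for a fixed $\epsilon>0$, then $\max_x|Q(x)/P(x)-1|$ decays faster than every power of $n$.*

*Proof.* Part (i) is the case $k=0$ of Theorem 1.

By (4), (5) and $\gamma\le0$, we have $cn^{-a-1}\le P_k\le CP_0k_*^a$. For $N\le1$, insert (9) into (2), and use $\psi(t)\le Ct^2$ for bounded $t$. For every $k$, this gives
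$$P_k\,\psi\Big(\log\frac{P_k}{Q_k}\Big)\le\Delta\le C_sN^sP_0\sum_{j\ge1}j^{a+2-s}\le C_s'N^sP_0 .$$
Taking $k=0$ proves (ii). Since $s$ can be arbitrarily large, (iii) follows as well. ∎

For example, $B_{2/3}=2\log2$ and $B_{2/5}=3\zeta(3)$. The scale $\sqrt n$ also occurs in the approximate inclusion–exclusion theorem of Linial and Nisan [15]. Their worst-case bound controls $|Q_0-P_0|$ and yields (ii) for $q\ge C\sqrt n\log n$. Theorem 2 removes the logarithm for the DG, and shows that the MaxEnt model does fail below $\sqrt n$.

***For infinite populations, MaxEnt models are quadrature rules.*** To locate the remaining threshold, we need the error of the fit at typical rates, where it is much smaller than near silence. We first study $n=\infty$. Define
$$\delta_q=\max_\nu\int\eta\,d\nu-\int\eta f\,dr,$$
where $\nu$ ranges over probability measures on $[0,1]$ that share their first $q$ moments with $f$. The link between such problems, Gaussian quadrature and one-sided approximation is classical [16].

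Let $\phi_m$ be the orthonormal polynomials of $f$, with positive leading coefficients. By (4), $f$ and $\sqrt{r(1-r)}f$ are *doubling* weights: doubling an interval about its center increases its mass by at most a constant factor. Also, $\log f(\sin^2\theta)$ is integrable in $\theta$. We can therefore use three published results.

* **(F1)** For a doubling weight, the $i$th zero of $\phi_m$, counted from either end, lies at distance $\asymp(i/m)^2$ from that end [17].
* **(F2)** For a doubling weight $w$ and a polynomial $u$, we have $\int\sqrt{r(1-r)}\,|u'|\,w\le C\deg u\int|u|\,w$ [18].
* **(F3)** Under the integrability condition, the ratio $b_m$ of the leading coefficients of $\phi_{m-1}$ and $\phi_m$ tends to $1/4$. Moreover, for a fixed real function $\xi$,
$$(-1)^m\phi_m(\sin^2\theta)\sqrt{f(\sin^2\theta)\sin2\theta}-\tfrac2{\sqrt\pi}\cos\big(2m\theta+\xi(\theta)\big)\to0$$
in $L^2(0,\pi/2)$ [19].

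Let $m\ge2$ and $\phi=c_1\phi_m+c_2\phi_{m-1}$, with $c_1>0$, $c_1^2+c_2^2=1$ and all zeros in $(0,1)$. These zeros carry a probability measure that matches $2m-2$ moments of $f$, and $2m-1$ moments if $c_2=0$ [19]. Put
$$d\sigma_0=\frac{t\,dt}{\phi(-t)^2},\qquad d\sigma_1=\frac{t\,dt}{\phi(1+t)^2},\qquad U_q(r)=\phi(r)^2\Big[\int_0^\infty\!\frac{d\sigma_0}{r+t}+\int_0^\infty\!\frac{d\sigma_1}{1-r+t}\Big].\tag{14}$$
By (12) and its mirror image, $p_q=\eta+U_q$ is a polynomial of degree at most $2m-1$. Its coefficient of $r^{2m-1}$ is proportional to the difference of total masses $|\sigma_0|-|\sigma_1|$.

For $q=2m-1$, we take $\phi=\phi_m$. For $q=2m-2$, we vary $c_2/c_1$ between the values at which $\phi(0)=0$ and $\phi(1)=0$. At one extreme only $|\sigma_0|$ diverges, and at the other only $|\sigma_1|$. We can thus choose $\phi$ so that the masses agree.

In both cases, $\deg p_q\le q$ and $p_q\ge\eta$, with equality at the zeros of $\phi$. So the measure $\nu_q$ on these zeros attains the maximum, and $\delta_q=\int U_qf$.

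The mixture of independent populations with rate distribution $\nu_q$ has the same $q$-neuron marginals as $P$. The entropy of any such mixture exceeds $nE\eta(R)$ by the mutual information $I(R;K)\in[0,\log(n+1)]$. Hence
$$\Delta\ge n\delta_q-\log(n+1).\tag{15}$$
Conversely, $\log\binom nk\le np_q(k/n)$ gives $S_q\le nE_Pp_q(K/n)+\log(n+1)$. Therefore $\Delta/n\to\delta_q$ for fixed $q$. Applying Theorem 1 with $n$ growing sufficiently fast, we obtain
$$\delta_q\sim C_\lambda\,q^{-2}M .\tag{16}$$

**Lemma 4.** *For large $q$ and all integers $j\ge1$,*
$$U_q(r)\ge c\,\frac{\delta_q}q\,\phi(r)^2,\qquad \delta_q-\delta_{q+2j}\le Cj\,\frac{\delta_q}q .$$
*For large odd $q$, we also have $\int r(1-r)U_qf\le C\delta_q/q$.*

*Proof.* First take $\phi=\phi_m$, with zeros $y_1<\dots<y_m$, and let $\sigma^{(m)}=|\sigma_0|+|\sigma_1|$. We show that
$$\sigma^{(m)}\asymp\delta_{2m-1}/m.\tag{17}$$
Put $G_m(t)=\int\phi_m^2f/(r+t)\,dr$. Then $\delta_{2m-1}$ is the sum of $\int G_m\,d\sigma_0$ and its mirror image. By orthogonality,
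$$\int\frac{\phi_mf}{r+t}\,dr=\frac{G_m(t)}{\phi_m(-t)} .\tag{18}$$

The derivative of $\phi_m^2\,r(1-r)f/(r+t)$ integrates to zero. In this derivative, substitute
$$\frac{r(1-r)\phi_m'(r)}{r+t}=-m\phi_m(r)+(\text{lower degree})-\frac{t(1+t)\phi_m'(-t)}{r+t}.$$
Using (18) and (3), we find
$$m=G_m(t)\Big[(1+t)\sum_i\frac t{t+y_i}+O(1)\Big].$$

Let $\tau=m^2t$. By (F1), the sum is bounded for $\tau\le1$, so $G_m\ge cm$ there. At a large fixed $\tau$, the sum dominates the $O(1)$ term, so $G_m\le Cm$. Since $G_m$ decreases and $tG_m$ increases, $G_m\le Cm(1+1/\tau)$ for all $\tau$.

Next, $\phi_m(-t)/\phi_m(0)=\prod_i(1+t/y_i)$. So by (F1), the density of $\sigma_0$ in $\tau$ is proportional to a function between $\tau e^{-C\tau}$ and $\tau(1+c\tau)^{-4}$. It follows that $\int G_m\,d\sigma_0\asymp m|\sigma_0|$, and that a fixed fraction of $\sigma_0$ lies in $t\le1$. The same holds for $\sigma_1$, which proves (17).

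The bound for odd $q$ follows at once, because $r(1-r)U_{2m-1}\le\sigma^{(m)}\phi_m^2$.

For either parity, interlacing of zeros and $b_m\to1/4$ give $|\phi|\le C|\phi_{m-1}|$ on $[-1,0]\cup[1,2]$. Restricting (14) to $t\le1$, we get $U_q\ge c\,\sigma^{(m-1)}\phi^2$. By (16) and (17), this is the first claim.

Finally, (18) and the Christoffel–Darboux formula give
$$\frac{G_m(t)}{\phi_m(-t)^2}-\frac{G_{m+1}(t)}{\phi_{m+1}(-t)^2}=\frac1{b_{m+1}|\phi_m(-t)\phi_{m+1}(-t)|}.$$
Integrating against $t\,dt$ and adding the mirror image yields
$$\delta_{2m-1}-\delta_{2m+1}\le C\big(\sigma^{(m)}+\sigma^{(m+1)}\big)\le C\delta_{2m-1}/m .$$
Summing over at most $j+1$ values of $m$ proves the second claim. ∎

***Typical patterns require interactions of order $n^{\lambda/(2+\lambda)}$.*** Lemma 4 suggests that, at typical rates, the log-probabilities of $Q$ oscillate about those of $P$ with an amplitude of order
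$$\Omega=n\,q^{-3}M=n\,q^{-1-2/\lambda+o(1)}.$$
This quantity indeed determines whether a single sample distinguishes the two models.

**Theorem 3.** *Let $q\to\infty$.*

*(i) If $\Omega/\log n\to\infty$, then $\|P-Q\|_{TV}\to1$.*

*(ii) If $\Omega\,(\log n)^{2/a}\to0$, then $\|P-Q\|_{TV}\to0$.*

*Proof.* We may assume that $N\to\infty$. In (i), this is automatic. Along a subsequence with bounded $N$, Theorem 1 and monotonicity give $\Delta\to0$, and Pinsker's inequality gives (ii).

*An entropy balance.* We first show that
$$\Delta+D_{KL}(Q\|P)+nE_QU_q(K/n)=n\delta_q+O(M\log n).\tag{19}$$
The first two terms sum to $(E_Q-E_P)\ell$. Write $\ell=np_q-nU_q+\omega$. The polynomial $p_q$ has the same mean under $P$ and $Q$. By (8) and (11), $(E_Q-E_P)\omega=O(M\log n)$. It remains to prove that $n[E_PU_q(K/n)-\delta_q]=O(M)$.

The function $T=r(1-r)U_q''=1+r(1-r)p_q''$ is a polynomial of degree at most $q$. In $L^1(f)$, we have
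$$U_q=\sum_{i\ge0}\big(p_{2^iq}-p_{2^{i+1}q}\big),$$
and the $i$th term has norm at most $2\delta_{2^iq}$. Apply (F2) twice to each term, and sum using (16) and (4). This gives $\int|T|f\le CM$. By Lemma 1 with $B=0$, we then have $|T|\le CM/M_0$ on $[0,1/n]$ and $|T|\le CM/M_1$ on $[1-1/n,1]$.

Since $K/n$ and $R$ have the same mean,
$$E_PU_q(K/n)-\delta_q=\int_0^1\frac{T(r)\,\kappa(r)}{r(1-r)}\,dr,\qquad\kappa(r)=E\big[(K/n-r)_+-(R-r)_+\big]\ge0 .$$
For $1/n\le r\le1-1/n$, put $k=\lfloor nr\rfloor+1$. Convexity, a telescoping binomial sum, and (5) for $n+1$ neurons give
$$\kappa(r)\le E\big[(K/n-R)\mathbf 1_{K\ge k}\big]=\binom{n-1}{k-1}E\big[R^k(1-R)^{n+1-k}\big]\le\frac Cn\,r(1-r)f(r).$$
For $r<1/n$, we have $\kappa(r)=E[(r-K/n)_+-(r-R)_+]\le rP_0\le CrM_0$. The analogous bound holds at the other end with $M_1$. The integral is therefore $O(M/n)$, which proves (19).

*Part (i).* By (15) and (19), $nE_QU_q(K/n)\le C\log n$. Lemma 4 and (16) then give
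$$E_Q\,\phi(K/n)^2\le C(\log n)/\Omega\to0 .$$
So for each $\epsilon>0$, the event $|\phi(K/n)|\le\epsilon$ has $Q$-probability tending to one.

To bound its $P$-probability, pass to a subsequence on which $(c_1,c_2)$ converges. By (F3), the weighted polynomial $\phi\sqrt{f\sin2\theta}$ is close in $L^2$ to
$$\pm\tfrac2{\sqrt\pi}\,\mathrm{Re}\big[(c_1-c_2e^{-2i\theta})\,e^{i(2m\theta+\xi(\theta))}\big].$$
Here $|c_1-c_2e^{-2i\theta}|^2\ge1-|\cos2\theta|$, and the phase becomes equidistributed by the Riemann–Lebesgue lemma. So the Lebesgue measure of $\{|\phi|\le\epsilon\}$ tends to zero when first $m\to\infty$ and then $\epsilon\to0$. This set consists of at most $m=o(n)$ intervals. By (5), $P_k\le C/n$ when $k/n$ stays in a compact subset of $(0,1)$, and such subsets carry almost all the mass. The $P$-probability of the event therefore tends to zero in the same double limit. This proves (i).

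*Part (ii).* The hypothesis implies $q\ge n^c$, so $M\log n\to0$. By (19) and Pinsker's inequality, it suffices to improve (15) to $\Delta\ge n\delta_q-o(1)$. We do so by making the rate distribution discrete mainly near the ends.

Let $j=\lceil(\log n)^{2/a}\rceil$ and $v(r)=(1-2r)^{2j}$. Identifying $f$ with the measure $f\,dr$, set
$$\nu=(1-v)f+v\,\nu_{q+2j}.$$
This probability measure shares its first $q$ moments with $f$. The two measures have the common component $(1-v)f$. Its mass is $1-\varepsilon$, where $\varepsilon=\int vf=O(j^{-3a/4})=o(1/\log n)$.

Let $I_*$ be the information $I(R;K)$ under the normalized common component. Conditioning on which component is drawn shows that, under both $\nu$ and $f$,
$$0\le I(R;K)-(1-\varepsilon)I_*\le\varepsilon\log(n+1)+\eta(\varepsilon)=o(1).$$
Comparing the entropies of the two mixtures, we obtain
$$\Delta\ge n\int v\eta\,d(\nu_{q+2j}-f)-o(1).$$

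Let $q'$ be the largest odd integer not exceeding $q$. The polynomial $(1-v)p_{q'}$ has the same integral under $\nu_{q+2j}$ and $f$. Hence
$$\begin{aligned}
\int v\eta\,d(\nu_{q+2j}-f)&=\delta_{q+2j}+\int(1-v)\,U_{q'}\,d(\nu_{q+2j}-f)\\
&\ge\delta_{q+2j}-4j\int r(1-r)\,U_{q'}f .
\end{aligned}$$
By Lemma 4, the last expression is at least $\delta_q-Cj\delta_q/q$. Thus $\Delta\ge n\delta_q-Cj\Omega-o(1)=n\delta_q-o(1)$. ∎

Below this threshold, the count distribution of $Q$ is a comb, concentrated where $\phi$ is close to zero. Between the exponents $\lambda/(2+\lambda)$ and $\lambda/2$, a single sample no longer distinguishes $Q$ from $P$, although their entropies differ by a power of $n$. The difference comes from rare, almost silent or almost synchronous patterns, to which $Q$ assigns far too little probability.

***The leading specific heat detects none of these thresholds.*** Suppose that $q\to\infty$, however slowly. Under $Q$, every moment of $K/n$ converges to the corresponding moment of $R$. Furthermore,
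$$-\log Q(X)=n\eta(K/n)-\log Q_K+O(\log n),$$
and $E_Q\log^2Q_K=O(\log^2n)$, because $K$ takes only $n+1$ values. The specific heat at unit temperature therefore satisfies
$$n^{-1}\,\mathrm{Var}_Q\log Q(X)\sim n\,\mathrm{Var}\,\eta(R).$$
This is the value found for the DG in [5,7]. A model can thus reproduce the divergent specific heat, including its prefactor, while its total variation distance from the population tends to one.

***Conclusions.*** A large homogeneous population with common Gaussian input needs interactions of unbounded order, but only a vanishing fraction of the $n$ available orders. Order $n^{1/2+\epsilon}$ reproduces the probability of every pattern. Typical patterns and the entropy are captured earlier, at exponents determined by the input correlation alone. At the critical value $\lambda=1/2$ identified in [5], the three exponents are $1/5$, $1/4$ and $1/2$. Our proofs assume identical neurons and fixed parameters, and they do not resolve the logarithmic window in Theorem 3 or the crossover at $q\asymp\sqrt n$. Whether similar thresholds hold in heterogeneous populations remains open.

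---

**References**

[1] E. Schneidman, S. Still, M. J. Berry and W. Bialek, Phys. Rev. Lett. **91**, 238701 (2003).

[2] E. Schneidman, M. J. Berry, R. Segev and W. Bialek, Nature **440**, 1007 (2006).

[3] Y. Roudi, S. Nirenberg and P. E. Latham, PLoS Comput. Biol. **5**, e1000380 (2009).

[4] S. Amari, H. Nakahara, S. Wu and Y. Sakai, Neural Comput. **15**, 127 (2003).

[5] J. H. Macke, M. Opper and M. Bethge, arXiv:1009.2855; Phys. Rev. Lett. **106**, 208102 (2011).

[6] A. K. Barreiro, J. Gjorgjieva, F. Rieke and E. Shea-Brown, arXiv:1011.2797.

[7] M. Nonnenmacher, C. Behrens, P. Berens, M. Bethge and J. H. Macke, arXiv:1603.00097.

[8] U. Rodríguez-Domínguez and H. Shimazaki, arXiv:2308.13257.

[9] J. Jiao, K. Venkat, Y. Han and T. Weissman, IEEE Trans. Inf. Theory **61**, 2835 (2015); Y. Wu and P. Yang, ibid. **62**, 3702 (2016).

[10] I. Csiszár, Ann. Probab. **3**, 146 (1975).

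[11] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge, 1987), Sec. 1.5.

[12] J. Holt and J. D. Vaaler, Duke Math. J. **83**, 203 (1996); E. Carneiro and F. Littmann, arXiv:1406.5456.

[13] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products*, formula 6.535.

[14] C. Frappier and P. Olivier, Math. Comp. **60**, 303 (1993); G. R. Grozev and Q. I. Rahman, ibid. **64**, 715 (1995).

[15] N. Linial and N. Nisan, Combinatorica **10**, 349 (1990).

[16] R. Bojanic and R. DeVore, Enseign. Math. **12**, 139 (1966).

[17] G. Mastroianni and V. Totik, Constr. Approx. **32**, 181 (2010).

[18] G. Mastroianni and V. Totik, Constr. Approx. **16**, 37 (2000).

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975), Chs. III and XII; B. Simon, *Szegő's Theorem and Its Descendants* (Princeton, 2011), Chs. 2 and 3.
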